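# THE LIMITS OF LINE SEARCH IN CUTTING PLANE ALGORITHMS FOR MAXIMIN PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far the worst case of the cutting plane algorithm can be improved by generating cuts between stored points, or centers, and the solution of the unmodified master problem. Let $m$ be the dimension, $D$ the diameter of the feasible set, and $\beta$ a bound on the slopes of the cuts.

With one center, the search is along a segment. The step length $1/k$ is shown to give a gap of at most $10\beta D/\ln N$ after $N$ master problems, in every dimension. This order is optimal once $m\ge C\ln^3N$. On one fixed problem, ties in the master problem can be resolved so that no forward line search does better, even if it is randomized, knows the problem, and adds every cut along the segment.

For deterministic rules that keep their cuts and search the convex hull of several centers and the master solution, there is a sharp threshold. Given a starting simplex, $m+1$ centers make the number of master problems polynomial in $m$ and logarithmic in the accuracy. With $(1-\delta)m$ centers, for any fixed $\delta>0$, the worst case requires $\exp(\Omega(m^{1/12}))$ master problems. If the rule learns the feasible set only from the starting simplex and the master solutions, this holds even when those solutions are unique.

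## 1. INTRODUCTION

The cutting plane algorithm of Cheney and Goldstein (1959) and Kelley (1960) underlies column generation and Benders decomposition. It can be very slow. In an example due to Nemirovski (see Nesterov, 2004, Section 3.3), unfavorable choices among optimal master solutions make the number of iterations exponential in the dimension. Good bounds are available if the master problem is changed, as in Lemaréchal et al. (1995) and Drori and Teboulle (2016).

A cheaper remedy keeps the master problem and moves the point at which the cut is generated. Hearn and Lawphongpanich (1989) search the line from the previous point toward the master solution. Lawphongpanich and Hearn (1991) place this scheme in a maximin framework, prove convergence, and argue that extra subproblems should be spent to save master problems. The smoothing rules of Wentges (1997) and Neame (2000) and the in-out method of Ben-Ameur and Neto (2007) have the same form. Pessoa et al. (2018) adjust the step automatically, and Wang and Khir (2026) learn it. These works establish convergence and report substantial savings. They do not determine what the best rule of this kind can guarantee.

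This paper addresses that question for the problem

$$w^*=\max_{u\in U}L(u),\qquad L(u)=\min_{x\in X}\{f(x)+ug(x)\}.$$

Here $U\subset R^m$ is convex and compact with diameter $D$, $X$ is compact, $f$ and $g$ are continuous, and $|g(x)|\le\beta$. Juxtaposition of vectors denotes their dot product. There are two main conclusions.

(i) For $N\le\exp(cm^{1/3})$, the best error that a forward line search can guarantee after $N$ master problems, against all choices of optimal master solutions, is $\Theta(\beta D/\ln N)$. Plain averaging attains it (Theorem 1). Neither randomization nor complete knowledge of the problem improves it (Theorem 3).

(ii) A deterministic rule that keeps its cuts and searches the convex hull of $r$ centers and the master solution can have a polynomial iteration bound only if $r\ge m-O(m^{3/4}\ln^3m)$ (Theorem 8 and Corollary 9). Given a starting simplex, $r=m+1$ suffices (Theorem 4).

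The restriction in (ii) concerns only where cuts are generated. The rule may remember everything and compute without limit. This distinguishes it from the bounds on bits of memory in Marsden et al. (2022) and Blanchard et al. (2023), and from the limit on stored cuts in Zhou et al. (2018). Halbey et al. (2026) obtain logarithmic dependence on the accuracy from mixtures of oracle answers. They choose the directions of their linear oracle and may mix all of its past answers.

Section 2 defines the class of algorithms. Section 3 treats line searches, Section 4 treats several centers, and Section 5 lists what remains open.

## 2. INSTANCES OF SEARCH RULES

It is convenient to change signs. Put $\phi=-L$ and call $\ell(u)=-f(x)-ug(x)$ the *cut* defined by $x\in X$. Then $\ell\le\phi$. The cut is *active* at $u$ if $\ell(u)=\phi(u)$, that is, if $x$ solves the subproblem at $u$.

**The Cutting Plane Algorithm with $r$ Centers**

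**Step 0:** A convex starting set $U_0\subseteq U$ and one cut, active somewhere in $U$, are given. Choose $r$ centers in $U_0$ and set $k=1$.

**Step 1:** Minimize over $U$ the maximum of the cuts collected so far. Let $u^k$ be a solution of this master problem and $\omega^k$ its value.

**Step 2:** Let $R^k$ be the convex hull of the centers and $u^k$. Solve the subproblem at any points of $R^k$, and add any of the cuts active there.

**Step 3:** Choose $r$ new centers in $R^k$, increase $k$ by one, and return to Step 1.

A *rule* specifies the choices of centers and cuts. The numbers $w^k=-\omega^k$ are the usual nonincreasing upper bounds on $w^*$. Only master problems are counted. In the lower bounds, the rule may inspect every cut active at every point of $R^k$, and it is credited with the best point of $R^k$.

A rule with $r=1$ is a *line search rule*. The following are instances.

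- The basic algorithm always cuts at $u^k$.
- Neame's rule cuts at a fixed fraction of the segment and moves the center there.
- Wentges's rule moves the center only when $L$ improves.
- The algorithm CPLS of Lawphongpanich and Hearn (1991) maximizes $L$ along the line and then selects a step and a cut.

CPLS may step beyond $u^k$ when this is feasible. In Theorems 3 and 8, $u^k$ is an extreme point of $U$, so these theorems cover CPLS with any choice of step and of Pareto optimal cut. Backward steps and steps along subgradients are outside the class.

The hard problems below have a finite set $X$. Equivalently, the subproblem is a linear program and cuts come from its vertices. Any finite family of affine functions arises in this way.

Two standard facts are needed. Throughout, $\Pi_W$ is the orthogonal projector onto a subspace $W$.

**[JL]** (Johnson and Lindenstrauss, 1984.) Given $M\ge2$ vectors and $0<\eta<1$, some linear map into dimension $O(\eta^{-2}\ln M)$ changes each of their products $yy'$, including squared lengths, by at most $\eta|y||y'|$.

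**[C]** (Ball, 1997, Lemma 2.2.) If $e$ is uniform on the unit sphere of an $n$-dimensional subspace $W$, then $|ey|>\chi|\Pi_Wy|$ has probability at most $2\exp(-n\chi^2/2)$. In particular, there are $M$ unit vectors in dimension $O(\chi^{-2}\ln M)$ whose pairwise products are at most $\chi$ in absolute value.

## 3. THE CUTTING PLANE ALGORITHM WITH LINE SEARCH

### 3.1 A Rate Independent of the Dimension

The *averaging rule* sets

$$v^k=v^{k-1}+\tfrac1k(u^k-v^{k-1})=\tfrac1k(u^1+\dots+u^k)$$

and adds one cut $\ell_k$ active at $v^k$. Its analysis tests a triangular sign pattern against the Hilbert matrix, a device familiar from the study of triangular truncation (Kwapień and Pełczyński, 1970).

**Theorem 1:** For $N\ge2$ and any choice of master solutions and active cuts, the averaging rule satisfies

$$w^N-\max_{1\le k\le N}L(v^k)\le\frac{10\beta D}{\ln N}.$$

**Proof:** Denote the left side by $\varepsilon$. For $1\le i,j\le N$ put $M_{ij}=\ell_i(u^j)-\omega^N$, and let $\kappa_d=1/(d+\frac12)$. We bound $\Sigma=\sum_{i,j}\kappa_{i-j}M_{ij}$ from both sides.

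We have $M_{ij}=a_iz_j$, where

$$a_i=\big(\ell_i(u^N)-\omega^N,\ D\nabla\ell_i\big),\qquad z_j=\big(1,\ (u^j-u^N)/D\big).$$

The first entry of $a_i$ is at least $-\beta D$, because $\ell_i(v^i)\ge\omega^N$. It is at most $\phi(u^N)-\ell_1(u^N)\le2\beta D$. Hence $|a_i|\le\sqrt5\,\beta D$ and $|z_j|\le\sqrt2$.

Since $\kappa_d=\frac1{2\pi}\int_0^{2\pi}(-\mathrm i\pi e^{\mathrm it/2})e^{\mathrm idt}\,dt$, the $\kappa_d$ are the Fourier coefficients of a function of modulus $\pi$. The matrix $(\kappa_{i-j})$ therefore has operator norm at most $\pi$. Applying this to each coordinate and using the Cauchy-Schwarz inequality gives

$$\Sigma\le\pi\sqrt{10}\,\beta DN\le10\beta DN.\tag{1}$$

If $j>i$, the cut $\ell_i$ belongs to the $j$th master problem. Then $M_{ij}\le0$ and $\kappa_{i-j}<0$, so these terms of $\Sigma$ are nonnegative.

For the other terms, let $h_k=k(\phi(v^k)-\omega^N)\ge k\varepsilon$ and $h_0=0$. Then

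$$\sum_{j\le k}M_{ij}=k(\ell_i(v^k)-\omega^N)\le h_k,$$

with equality when $k=i$. Consequently $\sum_{j=q}^iM_{ij}\ge h_i-h_{q-1}$ for $q\le i$. On $j\le i$ the weights $\kappa_{i-j}$ are positive and increase with $j$, so summation by parts yields

$$\Sigma\ge\sum_{i=1}^N\sum_{j=1}^i\kappa_{i-j}(h_j-h_{j-1})=\sum_{d=0}^{N-1}\kappa_dh_{N-d}\ge\varepsilon\Big[(N+\tfrac12)\sum_{d=0}^{N-1}\kappa_d-N\Big].$$

Since $\sum_{d=0}^{N-1}\kappa_d\ge1+\ln N$, the right side is at least $\varepsilon N\ln N$. Comparison with (1) completes the proof. □

### 3.2 No Line Search Has a Better Rate

To defeat a rule that knows the problem, the problem must be fixed in advance. The next lemma supplies a path along which new cuts keep appearing. The master solutions will then steer the center back toward this path, whatever steps the rule takes.

**Lemma 2:** Let $n\ge2$ and $0=T_{-1}<T_0<\dots<T_n$. There are vectors $p_0,\dots,p_n$ and $\psi_0,\dots,\psi_n$ of length $O(\sqrt{\ln n})$, in dimension $O(\ln^3n)$, for which

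$$\Gamma_i=\sum_{j\le i}(T_j-T_{j-1})p_j\quad\text{and}\quad b_i=\psi_i\Gamma_i$$

satisfy

(i) $|\psi_ip_j|\le2$ for all $i,j$, and $|\psi_ip_j|\le1/100$ for $j>i$;

(ii) $b_i\ge T_i/2$;

(iii) $\psi_{i'}\Gamma_i\le b_i$ for $i'\ge i$.

**Proof:** Let $M_{ij}=T_j/T_i$ for $j\le i$, and $M_{ij}=0$ otherwise. Take orthonormal vectors $e_I$ indexed by the dyadic subintervals of the shortest dyadic interval containing $\{0,\dots,n\}$, and put $p_j=\sum_{I\ni j}e_I$.

Every interval is a disjoint union of $O(\ln n)$ dyadic ones. Its indicator is thus $j\mapsto\psi p_j$ for some $\psi$ of length $O(\sqrt{\ln n})$. Each row of $M$ is a convex combination of indicators of intervals, so $M_{ij}=\psi_ip_j$ with vectors of the stated length.

By [JL], we may pass to dimension $O(\ln^3n)$ with errors at most $1/200$. Append a coordinate 1 to each $p_j$. Append to $\psi_i$ the negative of the mean of its errors over $j\le i$, weighted by $T_j-T_{j-1}$. The new errors $\pi_{ij}=\psi_ip_j-M_{ij}$ satisfy

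$$|\pi_{ij}|\le1/100,\qquad\sum_{j\le i}(T_j-T_{j-1})\pi_{ij}=0.$$

This gives (i). It also gives $b_i=\sum_{j\le i}(T_j-T_{j-1})T_j/T_i\ge T_i/2$, which is (ii).

For $i'>i$, let $\mu=\min\{T_i,\,T_{i'}-T_i\}$. The weighted errors of row $i'$ over $j\le i$ and over $i<j\le i'$ cancel, so each sum is at most $\mu/100$ in absolute value. Hence

$$b_i-\psi_{i'}\Gamma_i\ge b_i\,\frac{T_{i'}-T_i}{T_{i'}}-\frac\mu{100}\ge\frac\mu4-\frac\mu{100}\ge0.\qquad□$$

**Theorem 3:** There are absolute constants $c_0,C_0>0$ with the following property. For $N\ge2$ and $m\ge C_0\ln^3N$, there is a problem with $X$ finite and $U$ a Euclidean ball, together with an initial cut and an initial center, on which every line search rule is slow. Specifically, whatever cuts and steps are chosen, optimal master solutions $u^1,\dots,u^N$ can be selected on the boundary of $U$, each depending only on the earlier step lengths, so that

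$$w^*-L(u)\ge\frac{c_0\beta D}{\ln N}\qquad\text{for all }u\in R^1\cup\dots\cup R^N.$$

**Proof:** *The problem.* Put $K=10^7$, $T_i=(1+1/N)^i$ and $n=\lceil2N^2\ln(1+K^3)\rceil$, and take the vectors of Lemma 2.

A *label* is a pair $\alpha=(i,k)$ with $0\le i\le n$ and $0\le k\le N$. In an orthogonal space of dimension $O(\ln N)$, choose unit vectors $\xi_\alpha$ whose pairwise products are at most $K^{-4}$ in absolute value. Define

$$G_\alpha=\psi_i+\xi_\alpha,\qquad\phi(u)=\max\Big\{0,\ \max_\alpha G_\alpha u-\tfrac1{16}\Big\}.$$

The initial cut is the zero function, and $\min\phi=\phi(0)=0$.

Let $\Lambda=\max\{K^4,\max_j|p_j|\}$, and let $U$ be the ball of radius $2K^3\Lambda$ about the origin. Then $\beta D=O(\ln N)$, so it suffices to keep $\phi\ge1/16$ on all the segments. We reserve one further coordinate, which $\phi$ ignores, to place each $u^k$ on the boundary of $U$. It is suppressed below.

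Introduce the norm $\|y\|=\max\{|y|/\Lambda,\ \max_\alpha|G_\alpha y|\}$. Then $\|p_j\|\le2$ and $\|\xi_\alpha\|\le1$. If $Z=\sum z_\alpha\xi_\alpha$ with $z\ge0$ and $\sum z_\alpha\le3K^3s$, then

$$|G_\alpha Z-z_\alpha|\le3s/K\quad\text{for all }\alpha,\qquad\|Z\|\le\max_\alpha z_\alpha+3s/K.\tag{2}$$

*The invariant.* Iterations are grouped into phases. Each phase has an index $i$, which never decreases, and a scale $s>0$. Once $u^k$ has been selected, the labels lexicographically at most $(i,k)$ are called *spent*, where $i$ is the current index. Initially only $(0,0)$ is spent.

After $q\le N$ completed phases, the center will be $Y/H$, where

$$Y=\Gamma_i+40s\,\xi_\nu+E\tag{3}$$

and

(a) $\nu$ is a spent label with first entry $i$;

(b) $\|E\|\le4Ks$;

(c) $G_\alpha E\ge-s/100$ for every $\alpha$, and $G_\alpha E\le s/100$ for every unspent $\alpha$;

(d) $s\le K^3T_i/40$ and $0<H\le(2+2q/N)T_i+s$.

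The initial center is given by $i=0$, $s=H=1$, $\nu=(0,0)$ and $E=0$.

Call a point *safe* if $\phi\ge1/16$ there and only cuts with spent labels are active there. By Lemma 2(ii), a point $Y/H$ is safe whenever, for some $s>0$,

$$\max_{\alpha\text{ spent}}G_\alpha Y\ge b_i+33s,\qquad\max_{\alpha\text{ unspent}}G_\alpha Y\le b_i+27s,\qquad H\le4T_i+3s.\tag{4}$$

An unspent label has first entry at least $i$, so Lemma 2(iii) gives $G_\alpha\Gamma_i\le b_i$. Thus every point of the form (3) that satisfies (a)-(d) is safe. We show by induction that all points of all the segments are safe.

*The master solutions.* If $s<T_i/N$, call the phase *idle* and put $B=0$. Otherwise call it *advancing*, let $i'$ be the least index with $T_{i'}\ge T_i+s$, and put

$$B=\Gamma_{i'}-\Gamma_i+20s\,\xi_{(i',0)}.$$

In this case $T_{i'}\le T_i+3s\le(1+K^3)T_i$, so no index exceeds $n$ in $N$ phases. In both cases $\|B\|\le26s$.

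At each iteration $k$ of the phase, select

$$u^k=(B-E)/s+K^3\xi_{(i,k)}.$$

Its norm is at most $26+4K+K^3$, so it lies in $U$. By induction, every nonzero cut in the master problem has a label $\alpha$ that precedes $(i,k)$. For such a label, Lemma 2(i) and (c) give

$$G_\alpha u^k\le\tfrac3{100}+20K^{-4}+\tfrac1{100}+K^{-1}<\tfrac1{16}.$$

The master objective is therefore zero at $u^k$, and $u^k$ is optimal.

Parametrize the segment by adding $au^k$ to the numerator of the center and $a\ge0$ to its denominator. The point $u^k$ corresponds to $a=\infty$. Call $a$ *short* if $a\le s/K^2$, and *long* otherwise. The phase ends when the rule takes a long step or when its steps total at least $s$.

Let $\mu$ be $a$ plus the earlier steps $a_j$ of the phase, so that $\mu<s+a$. The point with parameter $a$ is $Y(a)/(H+\mu)$, where

$$Y(a)=\Gamma_i+40s\,\xi_\nu+\Big(1-\frac\mu s\Big)E+\frac\mu sB+Z+K^3a\,\xi_{(i,k)}.\tag{5}$$

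Here $Z=K^3\sum_ja_j\xi_{(i,j)}$ involves only spent labels. Its coefficients are at most $Ks$, and their sum is at most $K^3s$.

*Short steps.* Now $\mu\le(1+K^{-2})s$. The vector $(1-\mu/s)E$ satisfies the inequalities in (c), since it is either a fraction of $E$ or has norm at most $4s/K$. Also $G_\nu B\ge-6.01s$. Applying (2) to (5) gives

$$G_\nu Y(a)\ge b_i+33s,\qquad G_\alpha Y(a)\le b_i+27s\quad\text{for unspent }\alpha.$$

Since $H+\mu\le4T_i+3s$, the point is safe by (4).

Suppose that the rule takes such a step and $\mu\ge s$. Then

$$Y(a)=\Gamma_i+B+40s\,\xi_\nu+Z'+F,$$

where $Z'=Z+K^3a\,\xi_{(i,k)}$ and $F=(\mu/s-1)(B-E)$. We have $\|F\|\le5s/K$. The new values of $(i,s,\nu,E)$ are

- $(i,\ s,\ \nu,\ Z'+F)$ after an idle phase;
- $(i',\ s/2,\ (i',0),\ 40s\,\xi_\nu+Z'+F)$ after an advancing phase.

In both cases (a) holds, and (b) and (c) follow from (2). For (d), an idle phase adds at most $2T_i/N$ to $H$. An advancing phase adds at most $1.01s$ to $H$ and at least $s$ to $T_i$, which also pays for halving $s$.

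*Long steps.* Put $s'=K^3a/40$. Then $s\le40s'/K$ and $\mu\le80s'/K$. Rewrite (5) as

$$Y(a)=\Gamma_i+40s'\xi_{(i,k)}+E',\qquad E'=Z+(1-\mu/s)_+E+F',$$

where $F'=40s\,\xi_\nu+(\mu/s)B-(\mu/s-1)_+E$. We have

$$\|F'\|\le40s+26\mu+4Ka\le s'/1000.$$

By (2), (b) and (c), it follows that $\|E'\|\le201s'$ and that $E'$ satisfies the inequalities in (c) with $s'/200$ in place of $s/100$. Moreover, $H+\mu\le(2+2q/N)T_i+s'$. If $a\le T_i$, this is a representation (3) that satisfies (a)-(d), with scale $s'$ and label $(i,k)$.

If $a>T_i$, multiply numerator and denominator by $\vartheta=T_i/a$. The scale becomes $s''=K^3T_i/40$, and the error becomes $\vartheta E'-(1-\vartheta)\Gamma_i$. Since $\|\Gamma_i\|\le2T_i\le s''/200$, conditions (a)-(d) hold again. This representation converges as $a\to\infty$, so it covers $u^k$ as well.

Thus every point with a long parameter is safe and can begin a new phase. This completes the induction. □

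The problem does not depend on the rule. For a randomized rule, the conclusion therefore holds for every outcome of its random choices. In terms of the dimension, every line search rule needs $\exp(\Omega(m^{1/3}))$ master problems in the worst case to reach an error of $c\beta Dm^{-1/3}$, for some absolute $c>0$.

## 4. STRATEGIES WITH SEVERAL CENTERS

A natural response to Theorem 3 is to retain more points, as restricted simplicial decomposition does for the Frank-Wolfe algorithm (Hearn et al., 1987). The two subsections below determine, to first order, how many a deterministic rule needs.

### 4.1 Enough Centers

Assume that $U_0$ is a simplex containing a ball of radius $\rho$. Put $n=m+1$ and $\eta=1/(2n^2)$. The following rule moves one center toward the master solution at each iteration. It adapts the method of simplices of Yamnitsky and Levin (1982), viewed in the space of cuts, and uses a potential of the type introduced by Karmarkar (1984).

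**The Cutting Plane Algorithm with a Simplex of Centers (CPS)**

**Step 0:** Let the centers $v_1,\dots,v_n$ be the vertices of $U_0$, and set $k=1$.

**Step 1:** Solve the master problem for $u^k$ and $\omega^k$.

**Step 2:** If $k>1$, let $\mu$ be the barycentric coordinates of $u^k$ with respect to the centers, and let $\lambda$ be the weights last found in Step 3. Choose $i$ maximizing $\mu_i/\lambda_i$, and replace $v_i$ by

$$v_i+t(u^k-v_i),\qquad t=\frac{\eta}{\eta+(1-\eta)\mu_i}.$$

**Step 3:** If $\phi=\omega^k$ at some point of the simplex of centers, stop with that optimal point. Otherwise choose $\lambda\ge0$ with $\sum\lambda_j=1$ to maximize

$$\frac{\prod_j\lambda_j}{\big(\phi(\sum_j\lambda_jv_j)-\omega^k\big)^n}.$$

Put $y^k=\sum\lambda_jv_j$ and $\varepsilon_k=\phi(y^k)-\omega^k$. Add at most $n$ cuts, active at $y^k$, that have as a convex combination

$$\ell(u)=\omega^k+\frac{\varepsilon_k}n\sum_j\frac{\mu_j(u)}{\lambda_j},\tag{6}$$

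where $\mu(u)$ denotes barycentric coordinates. Increase $k$ by one and return to Step 1.

**Theorem 4:** CPS is a well-defined rule with $m+1$ centers. As long as it has not stopped,

$$w^k-L(y^k)\le\frac{2\beta D^2}{\rho}\exp\Big(-\frac{k-1}{5(m+1)^3}\Big).$$

**Proof:** The maximizer in Step 3 is positive. Its optimality says that, throughout the simplex,

$$\phi(u)\ge\omega^k+\varepsilon_k\prod_j\big(\mu_j(u)/\lambda_j\big)^{1/n},$$

with equality at the interior point $y^k$. The linearization of the right side at $y^k$ is (6), so (6) supports the convex function $\phi$ there. The subdifferential of $\phi$ is the convex hull of the active slopes (Hiriart-Urruty and Lemaréchal, 1993, Section VI.4.4). Carathéodory's theorem then supplies the required cuts.

Let $\Phi_k$ be the maximum in Step 3 multiplied by the volume of the simplex. Consider Step 2 of iteration $k+1$. Write $\omega^{k+1}=\omega^k+\delta\varepsilon_k$, where $0\le\delta\le1$, and put $c_j=\mu_j/\lambda_j$. The added cuts imply $\sum c_j\le n\delta$. Since $\sum\lambda_jc_j=1$, we have $c_i\ge1$. In particular $0<t<1$, so the new simplex lies in $R^{k+1}$.

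The move multiplies the volume by $\gamma=\mu_i/(\eta+(1-\eta)\mu_i)>0$. The coordinates of $y^k$ in the new simplex are

$$\lambda_i'=\lambda_i/\gamma,\qquad\lambda_j'=\lambda_j(1-\eta+z_j)\quad(j\ne i),$$

where $z_j=\eta(1-c_j/c_i)\ge0$ and $\sum_{j\ne i}z_j\ge\eta n(1-\delta)$. Hence the volume times the product of the coordinates is multiplied by

$$\prod_{j\ne i}(1-\eta+z_j)\ge(1-\eta)^{n-2}\big(1-\eta+\eta n(1-\delta)\big)\ge(1-\delta)(1+\eta/2).$$

The last step uses $(1-(n-2)\eta)(1+(n-1)\eta)\ge1+\eta/2$.

The new gap at $y^k$ is $(1-\delta)\varepsilon_k$. Therefore $\Phi_{k+1}\ge(1+\eta/2)\Phi_k$ unless the algorithm stops.

Because the initial cut is active somewhere, $\phi-\omega^1\le2\beta D$ on $U$. Thus

$$\Phi_1\ge\frac{\operatorname{vol}U_0}{(2n\beta D)^n},\qquad\Phi_k\le\frac{\operatorname{vol}U}{(n\varepsilon_k)^n}.$$

The theorem follows from $\operatorname{vol}U/\operatorname{vol}U_0\le(D/\rho)^n$ and $\ln(1+\eta/2)\ge1/(5n^2)$. □

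Step 3 is an exact search in $m$ dimensions. Theorem 4 bounds the number of master problems and says nothing about the cost of that search.

### 4.2 Too Few Centers

Fix a deterministic rule with $r$ centers. Assume that its information consists of the data in Step 0, the master solutions and values, and the cuts active on the sets $R^k$. Let $S\ge\log_2m$ be an integer such that

$$r\le m-C_1S^3m^{3/4},\tag{7}$$

where $C_1$ is a sufficiently large absolute constant. We build a problem while the rule runs, in the manner of Nemirovski and Yudin (1983).

The difficulty is that a new cut must stay inactive on all the regions searched earlier, and together these regions span the whole space. A new direction can be made orthogonal to the present centers, but not to all the former ones. We therefore keep matrices that record how far the span of the centers has moved. When it moves in many directions, later cuts are lowered slightly. A determinant argument, like the one used for rarely switching policies by Abbasi-Yadkori et al. (2011), shows that this is seldom necessary.

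Put $N=2^S$, $d=m-1$, $\Delta=d-r$, and

$$T=\Big\lceil\frac{32S^2d}\Delta\Big\rceil,\qquad\theta=\frac1{8S(T+1)},\qquad\chi=\frac\theta{4S^{3/2}T^{1/2}},\qquad\tau_k=32^{k-N}.$$

Write points of $R^m$ as $(y,s)$ with $y\in R^d$. The initial cut is $\ell_*(y,s)=s$. The set $U_0$ is a regular simplex inscribed in the unit ball about $(0,4\sqrt S)$.

The construction has *stages* $k=0,\dots,N-1$, and from now on $k$ denotes a stage. A *block* is a dyadic interval $P\subseteq\{0,\dots,N-1\}$ with at least two elements. Its left and right halves are $P^-$ and $P^+$. Its level $l(P)\in\{1,\dots,S\}$ is defined by $|P|=2^{S+1-l(P)}$.

A unit vector $e_P\in R^d$ is created at the first stage of $P$, and a unit vector $t_k$ is created at stage $k$. Let

$$\mathcal A_k=\{e_P:k\in P\}\cup\{t_k\},\qquad\mathcal A_{-1}=\emptyset.$$

A *monitor* consists of a matrix $Q$, initially $N^{-2}I$, and a counter, initially zero. Each block $P$ has a monitor that runs during the stages in $P^+$. One further monitor runs during all stages. Their counters at stage $k$, after (a) below, are denoted by $n_P(k)$ and $n_\circ(k)$.

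**Opening Stage $k$**

**(a)** Let $V_k$ be the span of the $y$-parts of the centers, and put $\Pi_k=\Pi_{V_k^\perp}$. For each running monitor, if more than $\Delta/(8S)$ eigenvalues of $\Pi_kQ^{-1}\Pi_k$ exceed 1, replace $Q$ by $Q+\Pi_k$ and increase its counter by one.

**(b)** Choose $W_k\subseteq V_k^\perp$ of dimension at least $3\Delta/4$ such that $\Pi_{W_k}\preceq Q$ for every running monitor.

**(c)** Choose the new vectors in $W_k$, one at a time, so that $\mathcal A_{k-1}\cup\mathcal A_k$ is orthonormal. Each new vector $e$ must also satisfy

$$|ey|\le\chi|\Pi_{W_k}y|\tag{8}$$

whenever $y$ is a previously created vector, an earlier $p_j$ from (d), or the $y$-part of a center held at the opening of an earlier stage.

**(d)** Define

$$a_P(k)=1+\theta\big((T+1)l(P)-n_P(k)\big),\qquad c_k=\frac14+\theta n_\circ(k)+\frac k{8N},$$

$$\psi_k=\sum_{P:\,k\in P^+}a_P(k)e_P+2t_k,\qquad\ell_k(y,s)=\psi_ky-c_k,$$

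$$p_k=\sum_{P:\,k\in P^-}e_P+t_k+\frac{\tau_k+c_{k-1}}2\,t_{k-1},\qquad\hat p_k=(p_k,\tau_k).$$

The term in $t_{k-1}$ is omitted when $k=0$.

During stage $k$, the rule is told that the master solution is $\hat p_k$, with value $\tau_k$. Its subproblems are answered from the family $\ell_*,\ell_0,\dots,\ell_k$. The stage ends with the iteration in which $\ell_k$ is added. After $N-1$ iterations, any remaining stages are opened with the centers frozen. The final problem is

$$U=\operatorname{conv}\big(U_0\cup\{\hat p_0,\dots,\hat p_{N-1}\}\big),\qquad\phi=\max\{\ell_*,\ell_0,\dots,\ell_{N-2}\}.$$

The next three lemmas show that the construction is possible and that all the answers were correct for this problem.

**Lemma 5:** No counter exceeds $T$, and the choices in (b) and (c) can be made.

**Proof:** For any orthogonal projector $\Pi$, the matrices $\Pi Q^{-1}\Pi$ and $Q^{-1/2}\Pi Q^{-1/2}$ have the same eigenvalues. Hence $\Pi\preceq Q$ if and only if $\Pi Q^{-1}\Pi\preceq I$. It also follows that an update in (a) multiplies $\det Q$ by at least $2^{\Delta/(8S)}$.

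Since $Q\preceq(N^{-2}+N)I$ throughout, the determinant grows in total by a factor of at most $(1+N^3)^d\le2^{4Sd}$. So each monitor has at most $T$ updates.

After (a), each running monitor has at most $\Delta/(8S)$ eigenvalues of $\Pi_kQ^{-1}\Pi_k$ above 1, and it has none if it was just updated. Let $W_k$ be the orthogonal complement in $V_k^\perp$ of all the corresponding eigenvectors. At most $S+1$ monitors run, so $\dim W_k\ge3\Delta/4$. For each of them $\Pi_{W_k}Q^{-1}\Pi_{W_k}\preceq I$, which proves (b).

The orthogonality requirements in (c) remove at most $2S+2$ dimensions, leaving at least $\Delta/2$. There are at most $(r+3)N\le4N^2$ vectors to test in (8). By [C], a random choice succeeds with positive probability if $\chi^2\Delta\ge20S$. Now

$$\chi^{-2}=O(S^5T^3)=O(S^{11}m^3/\Delta^3).$$

The requirement therefore holds when $\Delta^4$ is a sufficiently large multiple of $S^{12}m^3$, and this follows from (7). □

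In particular,

$$1\le a_P(k)\le\tfrac98,\qquad\tfrac14\le c_k\le\tfrac12,\qquad|p_k|\le2\sqrt S,\qquad|\psi_k|\le3\sqrt S.$$

Hence $\beta\le3\sqrt S$, $D\le7\sqrt S$, and $\ell_*$ is active on $U_0$.

Let $H_k$ be the convex hull of $\hat p_k$ and the centers held at the opening of stage $k$. It contains every region searched during that stage.

**Lemma 6:** On $H_k$ we have $\max\{\ell_*,\ell_k\}\ge1/4$, and $\ell_{k'}<\ell_k$ for every $k'>k$.

**Proof:** Take $(y,s)\in H_k$ and trace it back through the centers of the earlier stages. This expresses it as a convex combination of a point of $U_0$, with weight $\lambda_*$, and of $\hat p_0,\dots,\hat p_k$, with weights $\lambda_j$. The weights satisfy

$$y-\sum_{j=b}^k\lambda_jp_j\in V_b\qquad(0\le b\le k).\tag{9}$$

Write $\lambda(J)$ for the total weight on $J\cap[0,k]$. A vector created at stage $b$ is orthogonal to $V_b$. By (9) and the orthonormality in (c),

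$$e_Py=\lambda(P^-)\quad\text{for every }P\ni k,\qquad t_ky=\lambda_k.\tag{10}$$

The sets $P^-$ with $k\in P^+$ partition $\{0,\dots,k-1\}$. Thus $\ell_k\ge(1-\lambda_*)-\frac12$, while $\ell_*\ge\lambda_*$. This proves the first assertion.

For the second assertion, it suffices to consider the $r+1$ points that generate $H_k$. These points are tested in (8) at all later stages.

Let $P$ be the smallest block containing $k$ and $k'$, so that $k\in P^-$ and $k'\in P^+$. Let $P_1\supset\dots\supset P_h$ be the blocks whose right halves contain $P$. Then $P_1^-,\dots,P_h^-,\,P^-\cap[0,k]$ partition $[0,k]$ from left to right.

Compare $\psi_ky$ with $\psi_{k'}y$ by means of (10). The weight on $P^-$ has coefficient $a_P(k')$ in $\psi_{k'}y$. In $\psi_ky$ it is divided among $t_k$ and blocks of higher level, and all their coefficients are larger by at least $\theta$. Therefore

$$\ell_k-\ell_{k'}\ge\theta\lambda(P^-)+\theta\sum_{i=1}^h\big(n_{P_i}(k')-n_{P_i}(k)\big)\lambda(P_i^-)+\theta\big(n_\circ(k')-n_\circ(k)\big)+\frac1{8N}-\mathcal E.\tag{11}$$

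Here $\mathcal E$ is the contribution to $\psi_{k'}y$ of the vectors created in stages $k+1,\dots,k'$. At most $S$ of these occur in $\psi_{k'}$, each with coefficient at most 2.

Suppose first that all of the counters $n_\circ,n_{P_1},\dots,n_{P_h}$ change between $k$ and $k'$. Then the third term of (11) is at least $\theta$. By (8), $\mathcal E\le2S\chi|y|\le\theta$, so (11) is positive.

Otherwise, take the last counter in this list that does not change. Let $Q$ be the matrix of its monitor, which is constant over stages $k,\dots,k'$. Let $b$ be the stage at which this monitor began to run, and put $\mu=\lambda([b,k])$. All later counters in the list change, so the first two terms of (11) total at least $\theta\mu$.

The matrix $Q$ is $N^{-2}I$ plus at most $T$ projectors $\Pi_j$ with $b\le j\le k$. For each such $j$, (9) gives $|\Pi_jy|\le2\sqrt S\mu$. Hence

$$(yQy)^{1/2}\le2\sqrt{ST}\,(\mu+1/N).$$

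By (b) and (8), every vector $e$ contributing to $\mathcal E$ satisfies $|ey|\le\chi(yQy)^{1/2}$. Thus $\mathcal E\le\theta(\mu+1/N)$. Since $\theta<1/8$, (11) is again positive. □

**Lemma 7:** The master problem with cuts $\ell_*,\ell_0,\dots,\ell_{k-1}$ has the unique solution $\hat p_k$, and its value is $\tau_k$.

**Proof:** This is clear for $k=0$. Let $k\ge1$.

If all the created vectors were orthonormal, $\psi_ip_j$ would be at least 1 for $j\le i$ and zero for $j\ge i+2$. By (8), the actual products differ from these values by at most $2(S+1)(S+2)\chi\le1/4$. For $j=i+1$, the vectors involved are exactly orthonormal. Therefore

$$\ell_i(\hat p_j)\ge\tfrac14\quad(j\le i),\qquad\ell_i(\hat p_{i+1})=\tau_{i+1},\qquad-1\le\ell_i(\hat p_j)\le0\quad(j\ge i+2).$$

So the master objective equals $\tau_k$ at $\hat p_k$.

Put $\alpha=8\tau_k\le1/4$. The affine function $(1-\alpha)\ell_*+\alpha\ell_{k-1}$ lies below the master objective and equals $\tau_k$ at $\hat p_k$. At $\hat p_j$ it is at least $2\tau_k$ if $j<k$, and at least $24\tau_k-8\tau_k$ if $j>k$. On $U_0$ it exceeds 1. It is thus greater than $\tau_k$ at every point of $U$ other than $\hat p_k$. □

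**Theorem 8:** Let $S\ge\log_2m$ be an integer satisfying (7). For every deterministic rule with $r$ centers and the information specified above, there is a problem with $X$ finite, $U$ a polytope, $\beta D\le21S$, and $U_0$ a regular simplex of circumradius 1, such that during the first $2^S-1$ iterations

(i) every master problem has a unique solution, which is a vertex of $U$;

(ii) $w^*-L(u)>1/5$ at every point of every region searched.

**Proof:** An iteration ends at most one stage, so these iterations belong to stages $k\le N-2$. By Lemma 6, no cut of a later stage is active on $H_k$. The subproblem answers were therefore correct for $\phi$, and the only new cut available in stage $k$ is $\ell_k$.

By Lemma 7, the master solutions were correct and unique. Its proof also shows that they are vertices. Since the rule is deterministic, the simulated run is its actual run on the final problem.

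Finally, $\phi\ge1/4$ on each region searched, whereas $\phi(\hat p_{N-1})=\tau_{N-1}=1/32$. □

If the rule is told $U$ in advance, set every $\tau_k$ to zero and take the fixed set $U=\{|y|\le2\sqrt S\}\times[0,5\sqrt S]$. Lemmas 5 and 6 are unchanged, and $\hat p_k$ is still optimal because $\ell_*\ge0$ on $U$. Conclusion (ii) then holds for this choice among the optimal master solutions.

**Corollary 9:** Consider deterministic rules with $r(m)$ centers, started from a simplex that contains a ball of radius $\rho$.

(i) If they always reach an $\varepsilon$-optimal point within a number of master problems polynomial in $m$, $\beta D/\varepsilon$ and $D/\rho$, then $r(m)\ge m-O(m^{3/4}\ln^3m)$.

(ii) If $r(m)\le(1-\delta)m$ for a fixed $\delta>0$, they need $\exp(\Omega(m^{1/12}))$ master problems on instances in which these three quantities are polynomial in $m$.

(iii) With $r(m)=m+1$, there is a rule that needs only $O\big(m^3\ln(2+\beta D^2/(\rho\varepsilon))\big)$ master problems.

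**Proof:** In Theorem 8 we have $\rho=1/m$, and we take $\varepsilon=1/5$. For (i), let $S=\lceil A\log_2m\rceil$, with $A$ large compared with the degree of the polynomial. For large $m$, the number $2^S-1$ exceeds the polynomial bound, so (7) must fail. For (ii), take $S=\lfloor(\delta/C_1)^{1/3}m^{1/12}\rfloor$. Part (iii) is Theorem 4. □

## 5. CONCLUSION

This paper measures what can be gained, in the worst case, by solving extra subproblems while leaving the master problem alone. A line search gives a real improvement, since averaging has a rate independent of the dimension and the basic algorithm has none. Against arbitrary tie-breaking, however, no forward line search improves the order $1/\ln N$ during the first $\exp(\Omega(m^{1/3}))$ iterations. For deterministic rules that keep their cuts and search a convex hull, a polynomial bound requires $(1-o(1))m$ centers, and $m+1$ centers achieve one.

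The constants in the lower bounds are very large and have not been optimized. These asymptotic results do not conflict with the savings of 40 to 70 percent reported by Lawphongpanich and Hearn (1991). They show that a polynomial guarantee for such a line search must use something more, such as the structure of the problem or the way ties are resolved.

Several questions remain open. Theorem 3 relies on ties in the master problem, and Theorem 8 relies on the rule being deterministic. Randomized rules with two or more centers, or with unique master solutions, are therefore not settled. Neither are backward steps and the nontangential cuts used for variational inequalities. The exponents $1/3$ and $1/12$ are not claimed to be best possible.

## REFERENCES

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C., (2011), "Improved Algorithms for Linear Stochastic Bandits," *Advances in Neural Information Processing Systems*, 24.

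Ball, K., (1997), "An Elementary Introduction to Modern Convex Geometry," *Flavors of Geometry*, Cambridge University Press, 1-58.

Ben-Ameur, W., and Neto, J., (2007), "Acceleration of Cutting-Plane and Column Generation Algorithms: Applications to Network Design," *Networks*, 49, 3-17.

Blanchard, M., Zhang, J., and Jaillet, P., (2023), "Quadratic Memory is Necessary for Optimal Query Complexity in Convex Optimization: Center-of-Mass is Pareto-Optimal," arXiv:2302.04963.

Cheney, E. W., and Goldstein, A. A., (1959), "Newton's Method for Convex Programming and Tchebycheff Approximation," *Numerische Mathematik*, 1, 253-268.

Drori, Y., and Teboulle, M., (2016), "An Optimal Variant of Kelley's Cutting-Plane Method," *Mathematical Programming*, 160, 321-351.

Halbey, J., Welzel, K., and Pokutta, S., (2026), "Logarithmic Oracle Complexity for Convex Minimization with Linear Oracles," arXiv:2612.41315.

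Hearn, D. W., and Lawphongpanich, S., (1989), "Lagrangian Dual Ascent by Generalized Linear Programming," *Operations Research Letters*, 8, 189-196.

Hearn, D. W., Lawphongpanich, S., and Ventura, J. A., (1987), "Restricted Simplicial Decomposition: Computation and Extensions," *Mathematical Programming Study*, 31, 99-118.

Hiriart-Urruty, J.-B., and Lemaréchal, C., (1993), *Convex Analysis and Minimization Algorithms I*, Springer, Berlin.

Johnson, W. B., and Lindenstrauss, J., (1984), "Extensions of Lipschitz Mappings into a Hilbert Space," *Contemporary Mathematics*, 26, 189-206.

Karmarkar, N., (1984), "A New Polynomial-Time Algorithm for Linear Programming," *Combinatorica*, 4, 373-395.

Kelley, J. E., (1960), "The Cutting-Plane Method for Solving Convex Programs," *Journal of SIAM*, 8, 703-712.

Kwapień, S., and Pełczyński, A., (1970), "The Main Triangle Projection in Matrix Spaces and Its Applications," *Studia Mathematica*, 34, 43-68.

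Lawphongpanich, S., and Hearn, D. W., (1991), "Cutting Plane Algorithms for Maximin Problems," Report NPSOR-92-008, Naval Postgraduate School, Monterey, CA.

Lemaréchal, C., Nemirovskii, A., and Nesterov, Y., (1995), "New Variants of Bundle Methods," *Mathematical Programming*, 69, 111-147.

Marsden, A., Sharan, V., Sidford, A., and Valiant, G., (2022), "Efficient Convex Optimization Requires Superlinear Memory," *Conference on Learning Theory*.

Neame, P. J., (2000), "Nonsmooth Dual Methods in Integer Programming," Ph.D. Dissertation, University of Melbourne.

Nemirovski, A. S., and Yudin, D. B., (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

Nesterov, Y., (2004), *Introductory Lectures on Convex Optimization*, Kluwer, Boston.

Pessoa, A., Sadykov, R., Uchoa, E., and Vanderbeck, F., (2018), "Automation and Combination of Linear-Programming Based Stabilization Techniques in Column Generation," *INFORMS Journal on Computing*, 30, 339-360.

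Wang, O., and Khir, R., (2026), "Learning to Control Stabilization in Column Generation," arXiv:2604.23889.

Wentges, P., (1997), "Weighted Dantzig-Wolfe Decomposition for Linear Mixed-Integer Programming," *International Transactions in Operational Research*, 4, 151-162.

Yamnitsky, B., and Levin, L. A., (1982), "An Old Linear Programming Algorithm Runs in Polynomial Time," *23rd Symposium on Foundations of Computer Science*, 327-328.

Zhou, S., Gupta, S., and Udell, M., (2018), "Limited Memory Kelley's Method Converges for Composite Convex and Submodular Objectives," arXiv:1807.07531.
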